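\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}
\title{LINE Reaches the Community Detection Threshold\\ on Sparse Networks, Where PMI Factorization Fails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The network embedding method LINE~\cite{line} is commonly explained as a factorization of a Pointwise Mutual Information (PMI) matrix. That explanation leaves open what training produces in low dimension. We answer this question for first-order LINE on the two-community stochastic block model with large constant average degree. For every signal strength above the Kesten--Stigum threshold, every fixed dimension and every number $k\ge2$ of negative samples, gradient flow from a random start converges to an embedding whose leading singular vector is correlated with the communities, and we compute the correlation. No algorithm can do this below the threshold. Training uses the full logistic loss, with no regularization, trimming or early stopping. Its limit is close to a best low-rank factorization of the modularity matrix among delocalized embeddings. On the same networks, the leading eigenvectors of the shifted positive PMI matrix are asymptotically orthogonal to the communities, however strong the signal.
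\end{abstract}

\section{Notation and Definition}

Let $A$ be the adjacency matrix of an undirected network on $n$ vertices, with degrees $\deg_i$. Put $\vol=\sum_i\deg_i$ and $Q_{ij}=\deg_i\deg_j/\vol$, so that $A-Q$ is the modularity matrix.

First-order LINE, written LINE(1st), assigns a vector $v_i\in\mathbb R^d$ to each vertex. As in~\cite{wwy}, each edge receives $k$ negative samples drawn in proportion to degree. With $\sigma(x)=1/(1+e^{-x})$, the loss is
\begin{equation}\label{loss}
O_1=-\sum_{i,j=1}^n\big[A_{ij}\log\sigma(v_i\cdot v_j)+kQ_{ij}\log\sigma(-v_i\cdot v_j)\big].
\end{equation}
The default in~\cite{line} is $k=5$. We write $\kappa=k+1$.

The network is drawn from the stochastic block model. The labels $z_i\in\{\pm1\}$ are independent and uniform, and given the labels each pair $i<j$ is independently an edge with probability
\[
p_{ij}=(D+\theta\sqrt D\,z_iz_j)/n .
\]
The average degree $D$ and the signal strength $0\le\theta<\sqrt D$ do not depend on $n$. The Kesten--Stigum threshold is $\theta=1$: an estimator with non-vanishing correlation with $z$ exists if and only if $\theta>1$~\cite{mns1,mns2,mas}. For $\theta>1$ we set
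\[
\lambda=\theta+1/\theta,\qquad \alpha=\sqrt{1-\theta^{-2}},\qquad K=\log^2D,\qquad B=(A-Q)/\sqrt D .
\]

The Euclidean and Frobenius norms are written $|\cdot|$. For vectors and matrices with $n$ rows we also use $\ip{U}{U'}=\frac1n\tr U^TU'$ and $\|U\|^2=\ip UU$. Gradients, distances and unit length of such objects refer to this normalized inner product.

Let $Y$ be the $n\times d$ matrix with rows $y_i=D^{1/4}v_i/\sqrt2$. Put $w_i=y_i/\sqrt D$, $u_{ij}=y_i\cdot w_j=v_i\cdot v_j/2$ and $\ell(u)=\log\cosh u$. Since $\log\sigma(2u)=u-\ell(u)-\log2$, we have $O_1=\kappa\vol\log2-n\Phi(Y)$, where
\begin{equation}\label{Phi}
\Phi(Y)=\frac1n\sum_{i,j}\big[(A-kQ)_{ij}u_{ij}-(A+kQ)_{ij}\ell(u_{ij})\big].
\end{equation}
\emph{Training} means the gradient flow $\dot Y=\nabla\Phi(Y)$, the small-step limit of LINE's updates:
\begin{equation}\label{flow}
\dot y_i=2\sum_j\big[(A-kQ)_{ij}-(A+kQ)_{ij}\tanh u_{ij}\big]w_j .
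\end{equation}
The entries of $Y(0)$ are independent centered Gaussians of variance $\gamma_0>0$. Isolated vertices do not move. In the other coordinates $O_1$ is analytic, and it is coercive because of the terms $i=j$. By {\L}ojasiewicz's theorem~\cite{loj} the flow therefore converges to a critical point $Y_\infty$.

\section{Proof}

Following Levy and Goldberg~\cite{lg}, Wang, Wang and Ye~\cite{wwy} minimized Eq.~\ref{loss} one inner product at a time and obtained the shifted PMI matrix $\log(A_{ij}/(kQ_{ij}))$. Explicit factorization methods~\cite{lg,qiu} use its positive part,
\[
M^+_{ij}=\max\{0,\log(A_{ij}/(kQ_{ij}))\}.
\]
When $d\ll n$ the inner products cannot be chosen separately, so this calculation does not identify the trained embedding.

The closest work is that of Kojaku et al.~\cite{koj}. They argue that LINE, DeepWalk and node2vec reach the detection threshold, by passing to a PMI matrix and linearizing its logarithm. They also observe that node2vec tolerates sparsity better than classical spectral methods, and leave the reason open. Recovery guarantees for explicit factorizations appear in~\cite{zt,bbd}. Davison, Morgan and Ward~\cite{dmw} treat global minimizers of the negative sampling loss under a norm constraint, for $D\gg\log n$. Harker and Bhaskara~\cite{hb} analyze the early, almost linear stage of gradient descent for DeepWalk when $D$ is a power of $n$. Karkada et al.~\cite{kar} solve a quartic approximation of the loss. We follow the unapproximated dynamics to their limit, at constant degree.

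\begin{theorem}\label{main}
Fix $k\ge2$, $d\ge1$, $\theta>1$, $\gamma_0>0$ and $\varepsilon>0$. There is $D_0$ such that, for each $D\ge D_0$ and all sufficiently large $n$, the following hold with probability at least $1-\varepsilon$.
\begin{enumerate}
\item[(a)] Let $\hat z$ be the leading left singular vector of $Y_\infty$, with $\|\hat z\|=1$ and a suitable sign. Then $|\ip{\hat z}z-\alpha|\le\varepsilon$. The fraction of vertices with $\operatorname{sign}\hat z_i=z_i$ is at least $\Pr(\mathsf g\le\sqrt{\theta^2-1})-\varepsilon$, where $\mathsf g$ is standard normal.
\item[(b)] Let $\mathcal U$ be the set of $n\times d$ matrices whose rows have norm at most $K$. Some $U\in\mathcal U$ satisfies $\|Y_\infty-U\|\le\varepsilon$ and
\[
\big|B-\tfrac\kappa nUU^T\big|^2\le\min_{U'\in\mathcal U}\big|B-\tfrac\kappa nU'U'^T\big|^2+\varepsilon .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{neg}
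Fix any $k,d\ge1$, $D>0$ and $0\le\theta<\sqrt D$. Let $M$ be $M^+$ or $A-Q$, and order its eigenvalues by value or by modulus. The projection of $z$ onto the $d$ leading eigenvectors of $M$ tends to $0$ in the norm $\|\cdot\|$, in probability as $n\to\infty$.
\end{theorem}

Thus the row bound in Theorem~\ref{main}(b) is essential, and LINE supplies it implicitly. LINE reaches the threshold in the same sense as the semidefinite program of Montanari and Sen~\cite{ms}: for each $\theta>1$, at every sufficiently large constant degree. We do not bound the training time, and we do not treat $k=1$, second-order LINE or more than two communities.

Theorem~\ref{neg} is an instance of the known localization of eigenvectors in sparse networks~\cite{krz}, and we prove it first. For Theorem~\ref{main} we must exclude localization over an unbounded time. We show that concentrating an embedding on few vertices costs energy (Lemma~\ref{energy}), and that the flow never acquires enough spare energy to pay this cost. The comparison with a Gaussian matrix in Lemma~\ref{gauss} follows the approach of~\cite{dms,ms}.

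\subsection{Failure of Explicit Matrix Factorization}

With probability tending to one all degrees are at most $\log n$, so $M^+_{ij}/\log n\to1$ uniformly over the edges. Divide $M^+$ by $\log n$. For both choices of $M$ we then have $|(Mz)_i|\le2\deg_i$, so $\|Mz\|$ is bounded in probability.

For each fixed $r$, with probability tending to one the network contains an induced union of $d+1$ disjoint stars with $r$ leaves each. By interlacing, and because $Q$ has rank one, $M$ has $d$ eigenvalues at least $\sqrt r/2$. Hence the projection of $z$ has norm at most $2\|Mz\|/\sqrt r$. As $r$ is arbitrary, Theorem~\ref{neg} follows. \qed

\subsection{The Modularity Matrix on Flat Vectors}

From now on we let first $n\to\infty$ and then $D\to\infty$. All assertions hold with probability tending to one in this limit, and $o(1)$ tends to zero in probability. A quantity is \emph{negligible} if it is $o(1)$ after multiplication by any fixed power of $D$. Unless stated otherwise, $C,c>0$ depend only on $\theta,k,d$.

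Let $\mathcal B=\{i:|\deg_i-D|>\sqrt D\log D\}$. By Bernstein's inequality, $\frac1n\sum_{i\in\mathcal B}(1+\deg_i)^r$ is negligible for each fixed $r$. A hat on an $n\times n$ matrix means that its rows and columns in $\mathcal B$ are set to zero. Put $W=(A-\E[A\mid z])/\sqrt D$ and $\nu_i=(\deg_i-D)/\sqrt D$, so that $\|\nu\|\le C$. Expanding $Q$ gives, in operator norm,
\begin{equation}\label{BW}
B=W+\tfrac1n(\theta zz^T-\nu\one^T-\one\nu^T)+o(1).
\end{equation}
By~\cite[Theorem 1.1]{llv}, if deleting the edges at no more than $n/D$ vertices leaves maximum degree $O(D)$, then the remaining adjacency matrix is within $O(\sqrt D)$ of $\E[A\mid z]$ in operator norm. So $\hat W$ and $\hat B$ have operator norm at most $C$. Consequently, for vectors with entries at most $D$ in modulus,
\begin{equation}\label{op}
|\ip x{Wx'}|+|\ip x{Bx'}|\le C\|x\|\|x'\|+o(1).
\end{equation}
Since $A+kQ=\sqrt DB+\kappa Q$, for vectors with entries $O(K^2)$ we also have
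\begin{equation}\label{mix}
D^{-1}\ip x{(A+kQ)x'}=\kappa\ip x\one\ip{x'}\one+o(1).
\end{equation}

Call $x$ \emph{flat} if $\|x\|=O(1)$ and $\max_i|x_i|=O(K)$. Call $h$ \emph{sparse} if $\|h\|=O(1)$, $\max_i|h_i|=O(\sqrt D)$, and $h$ has $O(n/K^2)$ nonzero entries. Error terms are uniform over such vectors once the implied constants are fixed. Define the convex symmetric set
\[
\mathcal N=\Big\{g\in\mathbb R^n:\ \tfrac1n\sum_ig_i^4\le3,\ \ \tfrac1n\sum_ie^{g_i^2/4}\le2\Big\}.
\]

\begin{lemma}\label{gauss}
Let $x$ be flat and $h$ sparse, with disjoint supports.
\begin{enumerate}
\item[(a)] For $\vartheta\in\{1,\theta\}$, we have $\ip x{Wx}+\vartheta\ip zx^2+2\ip h{Wx}\le(\vartheta+1/\vartheta)\|x\|^2+\|h\|^2+o(1)$.
\item[(b)] $\ip x{Wx}\le2\|x\|^2-\dist(x,\|x\|\mathcal N)^2+o(1)$.
\item[(c)] There is a flat unit vector $\xi\in\mathcal N$, depending only on $(A,z)$, with $\ip\xi{W\xi}\ge2/\theta-o(1)$, such that the empirical law of $(z_i,\xi_i)$ is within $o(1)$ of the law of $(z_1,\alpha z_1+\mathsf g/\theta)$ in quadratic Wasserstein distance. Here $\mathsf g$ is independent of $z_1$.
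\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $z$. By homogeneity, and by Eq.~\ref{op} for small $\|x\|$, we may assume $\|x\|=1$.

\emph{Comparison.} For a set $\mathcal T$ of flat unit vectors and a bounded function $\phi$, put $H(W)=\sup_{x\in\mathcal T}[\ip x{Wx}+\phi(x)]$. Let $G$ be a GOE matrix with off-diagonal variance $1/n$, and let $g$ be a standard Gaussian vector. Then
\begin{equation}\label{compare}
\E H(W)=\E H(G)+o(1),\qquad \E H(G)\le\E\sup_{x\in\mathcal T}[2\ip gx+\phi(x)].
\end{equation}
For the equality, round $x$ to $D^{-1}\mathbb Z^n$ in the quadratic term, at expected cost $O(K/\sqrt D)$. This leaves a maximum of at most $O(KD)^n$ terms. Replace it by $\frac1{Kn}\log\sum\exp(Kn\,\cdot)$, at cost $O(\log D/K)$. The second and third derivatives in any matrix entry are now $O(K^8/n)$. Off the diagonal, $W_{ij}$ and $G_{ij}$ are centered, and both the difference of their variances and their third absolute moments are $O(1/(n\sqrt D))$. Exchanging the entries one at a time costs $O(K^8/\sqrt D)$, and the diagonal contributes $o(1)$.

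The inequality is the Sudakov--Fernique theorem~\cite{at}: among Gaussian processes with equal means, larger increment variances give a larger expected supremum. Here the increment variances are $\frac4n(1-\ip x{x'}^2)\le\frac8n(1-\ip x{x'})$.

\emph{Expectations.} For (a), fix $h$ and condition on the edges meeting its support. Let $f$ be the restriction of $Wh$ to the other vertices. Its entries are independent and centered, with variance $(1+o(1))\|h\|^2$. Take $\phi(x)=2\ip fx+\vartheta\ip zx^2$. Splitting $x$ along $z$ and $z^\perp$ gives
\[
2\ip{g+f}x+\vartheta\ip zx^2\le\vartheta+\|g+f\|^2/\vartheta+2|\ip{g+f}z|.
\]
The right side has mean $\vartheta+(1+\|h\|^2)/\vartheta+o(1)$. For (b), take $\phi(x)=\dist(x,\mathcal N)^2\le1$. As $\dist(g,\mathcal N)=o(1)$, we have $2\ip gx+\phi(x)\le2\ip gx+\|x-g\|^2+o(1)=2+o(1)$.

\emph{Uniformity.} We use~\cite[Theorem 1.1]{kr}. If $Z$ is a supremum of sums of centered functions of independent variables, with summands bounded by $a$ and variances of the sums at most $v$, then
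\[
\Pr(Z\ge\E Z+\tau)\le\exp\big(-\tau^2/(2v+4a\E Z+3a\tau)\big).
\]
Fix a small $\tau>0$. Divide the vectors $x$ into $O(1/\tau)$ classes on which the deterministic term, $\vartheta\ip zx^2$ or $\dist(x,\mathcal N)^2$, varies by at most $\tau$. On each class apply the inequality to $\ip x{Wx}+2\ip h{Wx}$, with $h=0$ for (b). Here $a=O(K/n)$, $v=O(1/n)$ and $\E Z=O(1)$, so the failure probability is $\exp(-\Omega(\tau^2n/K))$. By Eq.~\ref{op} we may round $h$ to $D^{-1}\mathbb Z^n$, which leaves $\exp(O(n\log D/K^2))$ choices. A union bound proves (a) and (b).

\emph{Part (c).} The top eigenvalue of $G+\theta zz^T/n$ tends to $\lambda$, and the overlap of its eigenvector with $z$ tends to $\alpha$~\cite{bn}. The component orthogonal to $z$ has a uniformly random direction. Truncate this eigenvector at $K$ and normalize it. The result $x$ has the required empirical law, and $\ip x{Gx}=\lambda-\theta\alpha^2+o(1)=2/\theta+o(1)$. It lies in $\mathcal N$, because the two moments of the limiting law are $3-2\alpha^4<3$ and at most $\sqrt2$. Apply Eq.~\ref{compare} with $\phi=0$ to the flat unit vectors in $\mathcal N$ whose empirical law is within $\tau$ of the target. The Efron--Stein inequality gives $\operatorname{Var}H(W)=O(K^4/n)$. Now let $\tau\to0$ slowly.
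\end{proof}

Define the symmetric bilinear form
\[
q(x,x')=2\ip x{x'}+(\lambda-2)\ip\xi x\ip\xi{x'}-\ip x{Bx'},\qquad q(x)=q(x,x).
\]
For matrices, $q$ is summed over the columns. The next lemma says that a flat vector with small $q$ has light tails and interacts weakly with every small set of vertices.

\begin{lemma}\label{form}
Let $x$ be flat and $h$ sparse, with disjoint supports. Up to additive errors $o(1)$,
\[
\text{(a) }\ 2\ip x\one^2\le q(x),\qquad
\text{(b) }\ 2\ip h{Bx}\le q(x)+\|h\|^2,\qquad
\text{(c) }\ \dist(x,\sqrt2\|x\|\mathcal N)^2\le Cq(x).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{gauss}(a), Eq.~\ref{BW} and $B\one=0$ give $\ip x{Bx}\le\lambda\|x\|^2+o(1)$ for flat $x$, with equality at $\xi$. Applying this to $\xi+\tau x$ for small $\tau$ of either sign shows $q(\xi,x)=o(1)$.

Setting $\xi$ to zero on the support of $h$ changes it by $o(1)$, since $\xi\in\mathcal N$. Lemma~\ref{gauss}(a) with $\vartheta=\theta$ and $\tau h$ then gives $2\tau\ip h{W\xi}\le\tau^2\|h\|^2+o(1)$. So $\ip h{W\xi}=o(1)$. As $\ip hz$, $\ip h\one$ and $\ip\xi\one$ are $o(1)$, also $\ip h{B\xi}=o(1)$.

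Write $x=a\xi+a'\one+x'$ with $x'$ flat and orthogonal to $z$ and $\one$. Then
\[
q(x)=2a'^2+(\lambda-2)\ip\xi{x'}^2+\big(2\|x'\|^2-\ip{x'}{Wx'}\big)+o(1),
\]
and $\ip h{Bx}=\ip h{Wx'}+o(1)$. Lemma~\ref{gauss}(b) gives (a). The restriction of $x'$ to the support of $h$ has norm $o(1)$, so Lemma~\ref{gauss}(a) with $\vartheta=1$ gives (b). Finally, $|a'|$, $|\ip\xi{x'}|$ and $\dist(x',\|x'\|\mathcal N)$ are at most $C\sqrt{|q(x)|}+o(1)$. Hence $x$ is that close to some $a_1\xi+a_2g$ with $g\in\mathcal N$ and $a_1^2+a_2^2=\|x\|^2$. This vector lies in $\sqrt2\|x\|\mathcal N$.
\end{proof}

In particular, $q$ is positive semidefinite on flat vectors up to $o(1)$. We use the resulting inequality $2|q(x,x')|\le q(x)+q(x')+o(1)$ freely.

\subsection{The Cost of Localization in LINE(1st)}

We choose, in this order, a small $\epsilon_0$, a smaller $\epsilon_1$, a large $L$ and a time $t_0$, all independent of $D$ and $n$. Put $\eta=\exp(-L^{3/2})$. Then $e^{-cL^2}$ is eventually smaller than any fixed power of $\eta$, while $\eta e^{CL}\to0$.

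Let $\chi(y)=\chi_0(|y|/L)y$, where $\chi_0$ is smooth with values in $[0,1]$, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. Let $X$ have rows $x_i=\chi(y_i)$. For an $n\times d$ matrix $U$ put $\Gamma_U=U^TU/n$, $s_U=U^T\xi/n$ and
\begin{equation}\label{F}
\begin{aligned}
F(U)&=2\tr\Gamma_U+(\lambda-2)|s_U|^2-\tfrac\kappa2|\Gamma_U|^2\\
&=F_0+(\lambda-2)|s_U|^2-\tfrac1{2\kappa}|2I-\kappa\Gamma_U|^2,\qquad F_0=2d/\kappa .
\end{aligned}
\end{equation}
Thus $\nabla F(U)=2U(2I-\kappa\Gamma_U)+2(\lambda-2)\xi s_U^T$. Since $\Gamma_U\succeq s_Us_U^T$, the maximum of $F$ is $F_1=F_0+(\lambda^2-4)/(2\kappa)$. It is attained exactly when, for some unit vector $e\in\mathbb R^d$,
\begin{equation}\label{opt}
\kappa\Gamma_U=2I+(\lambda-2)ee^T,\qquad s_U=\sqrt{\lambda/\kappa}\,e .
\end{equation}
We abbreviate $\Gamma=\Gamma_X$, $s=s_X$ and $N=|2I-\kappa\Gamma|+|s|$.

With $\psi(\tau)=\min(\tau,\tau^2)$, define the continuous function
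\[
\mathcal D(Y)=q(X)+\frac1n\sum_i\deg_i\psi\big(|y_i-x_i|/\sqrt D\big).
\]
Call $Y$ \emph{regular} if $\mathcal D(Y)\le\epsilon_0$, $\kappa\Gamma\succeq(2-\epsilon_0)I$ and $F(X)\ge0$. The last condition gives $\|X\|\le C$.

The \emph{hubs} of $Y$ are the vertices in $S=\mathcal B\cup\{i:|y_i|>K\}$. Let $b$ be $Y$ with the rows in $S$ set to zero, and put
\[
\zeta=\frac1n\sum_{|b_i|>L}|b_i|^2,\qquad m_1=\frac1n\sum_{j\in S}\deg_j\psi(|w_j|),\qquad m=m_1+\frac1n\sum_{i\notin S,\,j\in S}A_{ij}\tanh^2u_{ij}.
\]
From the definitions,
\begin{equation}\label{defect}
\mathcal D(Y)=q(X)+(1+o(1))\|b-X\|^2+m_1+o(1),\qquad\|b-X\|^2\le\zeta+o(1).
\end{equation}
Whenever $\|b\|\le C$, Lemma~\ref{form}(c) applied to each column gives
\begin{equation}\label{tail}
\zeta\le Cq(b)+Ce^{-cL^2}.
\end{equation}
For regular $Y$, Eq.~\ref{defect} shows that $\|b-X\|^2$, $m_1$ and $q(b)$ are at most $C\epsilon_0$. Hence $b$ is flat and $|S|\le Cn/K^2$. By Lemma~\ref{form}(a), the mean $\bar b=\sum_i\deg_ib_i/\vol$ satisfies $|\bar b|\le C\sqrt{\epsilon_0}$.

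\begin{lemma}\label{energy}
Put $\delta=F(X)-\Phi(Y)+2\eta$. Every regular $Y$ satisfies
\[
\delta\ge\eta\qquad\text{and}\qquad q(b)+m+\zeta+\mathcal D(Y)\le C\delta .
\]
\end{lemma}

\begin{proof}
By Eqs.~\ref{defect} and~\ref{tail} it suffices to prove
\begin{equation}\label{goal}
\Phi(Y)\le F(X)-c\,(q(b)+m)+\eta/2 .
\end{equation}
As $Q\succeq0$, we have $\Phi\le\frac1n\sum_{i,j}f_{ij}$, where $f_{ij}=(A-Q)_{ij}u_{ij}-(A+kQ)_{ij}\ell(u_{ij})$. Since $|u|-\ell(u)\le\log2$ and $k\ge2$,
\begin{equation}\label{crude}
f_{ij}\le(A+Q)_{ij}\log2-\tfrac k2Q_{ij}\ell(u_{ij}).
\end{equation}

\emph{Step 1: the penalty from negative samples.} Put $P(w)=\frac{2k}{\vol}\sum_i\deg_i\ell(b_i\cdot w)$. We claim that, for an absolute constant $c_0>0$ and all $w\in\mathbb R^d$,
\begin{equation}\label{penalty}
P(w)\ge(1+c_0)\frac{3|w|^2}{3+2|w|^2}+c_0\psi(|w|).
\end{equation}
Write $w=\tau e$ with $|e|=1$ and $\tau\ge0$, and let $x=be$. Then $\|x\|^2\ge2/\kappa-C\sqrt{\epsilon_0}$. Lemma~\ref{form}(c) gives $x^*$ with $\|x-x^*\|\le C\sqrt{\epsilon_0}$ and $\frac1n\sum_i(x_i^*)^4\le12\|x\|^4$. From $u\tanh u\ge u^2/(1+u^2/3)$ and Cauchy--Schwarz,
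\[
\frac1n\sum_i\tau x_i^*\tanh(\tau x_i^*)\ge\frac{\tau^2\|x^*\|^4}{\|x^*\|^2+4\tau^2\|x\|^4}\ge(1-C\sqrt{\epsilon_0})\frac{2\tau^2}{\kappa+8\tau^2}.
\]
Divide by $\tau$ and integrate. Because $\sqrt\ell$ is $1$-Lipschitz, for $\tau\le10$ we can return from $x^*$ to $x$ and obtain
\[
P(w)\ge(1-C\sqrt{\epsilon_0})\tfrac k4\log(1+8\tau^2/\kappa)\ge(1-C\sqrt{\epsilon_0})\tfrac12\log(1+8\tau^2/3).
\]
The function $\log(1+4r)-3r/(1+r)$ has derivative $(2r-1)^2/((1+4r)(1+r)^2)$, so it is positive for $r>0$. The ratio of its two terms tends to $4/3$ as $r\to0$. Taking $r=2\tau^2/3$ proves Eq.~\ref{penalty} for $\tau\le10$, by compactness. For $\tau\ge10$, convexity gives $P(w)\ge\tau/5$, which suffices.

\emph{Step 2: pairs with no hub.} Here $\ell(u_{ij})=u_{ij}^2/2+O(K^8/D^2)$. By Eq.~\ref{mix} these pairs contribute
\[
\ip b{Bb}-\tfrac\kappa2|\Gamma_b|^2+o(1)=F(b)-q(b)+o(1).
\]

\emph{Step 3: pairs with one hub.} For $0\le\rho\le1$ and all $u$,
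\[
\ell(u)\ge\rho u-\tfrac34\rho^2+\tfrac1{50}\tanh^2u .
\]
For $u\le0$ this follows from $\tanh^2u\le2\ell(u)$, and for $u\ge3/2$ from $\ell(u)\ge u-\log2$. In between, $\ell(u)/u^2$ is decreasing and so exceeds $\frac13+\frac1{50}$, while $\rho u-\frac34\rho^2\le u^2/3$.

For $j\in S\setminus\mathcal B$ choose $\rho_j=2|w_j|^2/(3+2|w_j|^2)$. Since $\sum_{i\notin S}A_{ij}u_{ij}=y_j\cdot(Bb)_j+\deg_j\bar b\cdot w_j$, we get
\begin{equation}\label{onehub}
\begin{aligned}
2\sum_{i\notin S}f_{ij}\le{}&2(1-\rho_j)y_j\cdot(Bb)_j+\deg_j\big[2\rho_j|\bar b||w_j|+\tfrac32\rho_j^2-P(w_j)\big]\\
&-\tfrac1{25}\sum_{i\notin S}A_{ij}\tanh^2u_{ij}.
\end{aligned}
\end{equation}
The matrix with rows $(1+c_0/2)(1-\rho_j)y_j$ on $S\setminus\mathcal B$ and zero rows elsewhere has sparse columns. Lemma~\ref{form}(b) yields
\[
\frac2n\sum_{j\in S\setminus\mathcal B}(1-\rho_j)y_j\cdot(Bb)_j\le\frac{q(b)}{1+c_0/2}+\frac{1+c_0}n\sum_{j\in S\setminus\mathcal B}\deg_j(1-\rho_j)^2|w_j|^2+o(1).
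\]
Our choice of $\rho_j$ gives
\[
(1-\rho_j)^2|w_j|^2+\tfrac32\rho_j^2=\frac{3|w_j|^2}{3+2|w_j|^2},\qquad\rho_j|w_j|\le\psi(|w_j|).
\]
Sum Eq.~\ref{onehub}, use Eq.~\ref{crude} for $j\in\mathcal B$, and apply Eq.~\ref{penalty}. For small $\epsilon_0$, the pairs with one hub contribute at most $q(b)/(1+c_0/2)-cm+o(1)$.

\emph{Step 4: pairs with two hubs.} We show that these contribute at most $o(1)$. Eq.~\ref{crude} handles the pairs meeting $\mathcal B$, and $f_{ii}\le0$. Round the rows in $S'=S\setminus\mathcal B$ to $D^{-3}\mathbb Z^d$, at cost $O(D^{-2})$. Since $|S'|\le Cn/K^2$ and $\sum_{j\in S'}|y_j|\le Dn$, there are $\exp(O(n\log D/K^2))$ choices of $S'$ and its rounded rows. For a fixed choice,
\[
\E\exp\big(A_{ij}(u_{ij}-\ell(u_{ij}))\big)=1+p_{ij}\tanh u_{ij}.
\]
Markov's inequality and a union bound show that all choices satisfy
\[
\sum_{i<j\text{ in }S'}A_{ij}(u_{ij}-\ell(u_{ij}))\le\sum_{i<j\text{ in }S'}p_{ij}\tanh u_{ij}+n/K .
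\]
On $S'$ we have $|p_{ij}-Q_{ij}|\le\tau Q_{ij}$ with $\tau=C\log D/\sqrt D$. Using $|u-\tanh u|\le\ell(u)$, $\tanh^2u\le2\ell(u)$ and $k\ge2$,
\[
p_{ij}\tanh u_{ij}-Q_{ij}(u_{ij}+k\ell(u_{ij}))\le\tau^2Q_{ij}/2 .
\]
The total contribution is at most $C\log^2D/K^4+2/K+o(1)=o(1)$.

\emph{Step 5: from $b$ to $X$.} So far $\Phi\le F(b)-c(q(b)+m)+o(1)$. Up to $o(1)$, the matrix $\Gamma_b-\Gamma$ is positive semidefinite with trace at most $\zeta$. Moreover, $F$ is concave in $\Gamma$ with derivative $2I-\kappa\Gamma\preceq\epsilon_0I$, and
\[
|s_b-s|\le\epsilon_0\zeta+\frac1{\epsilon_0n}\sum_{|\xi_i|>\epsilon_0L}\xi_i^2+o(1).
\]
Thus $F(b)\le F(X)+C\epsilon_0\zeta+\eta/4$. For small $\epsilon_0$, Eq.~\ref{tail} now gives Eq.~\ref{goal}.
\end{proof}

Next we compare gradients. It will be essential that the error is linear in $\delta$.

\begin{lemma}\label{grad}
Let $Y$ be regular with $\delta\le1$, and let $V=XM+\xi a^T$ with $|M|+|a|\le1$. Let $V^\chi$ have rows $\chi'(y_i)^TV_i$. There is a matrix $V'$, vanishing on $S$, with rows of norm at most $CL$ and with $QV'=0$, such that
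\begin{gather}
\|V'-V\|^2+\|V'-V^\chi\|^2+|\ip{V^\chi-V'}{V'}|+\big|\|V'\|^2-\|V\|^2\big|\le C\delta,\label{close}\\
|\ip{\nabla\Phi(Y)}{V'}-\ip{\nabla F(X)}V|\le CL\delta.\label{gradeq}
\end{gather}
\end{lemma}

\begin{proof}
Let $T=S\cup\{i:|y_i|>L\text{ or }|\xi_i|>L\}$. Lemma~\ref{energy} and $\xi\in\mathcal N$ give
\begin{equation}\label{Tmass}
\frac1n\sum_{i\in T}(L^2+|b_i|^2+\xi_i^2)\le C\delta .
\end{equation}
Set $V'_i=0$ on $T$ and $V'_i=V_i-\bar V$ off $T$, where $\bar V$ is the degree-weighted mean of $V$ off $T$. Off $T$ we have $b=X$ and $V^\chi=V$. By Lemma~\ref{form}(a) and Eq.~\ref{Tmass}, the means of $X$ and $\xi$ off $T$ are $O(\sqrt\delta)$, and so is $\bar V$. Every term in Eq.~\ref{close} is therefore bounded by a sum over $T$ as in Eq.~\ref{Tmass}, plus products of two such means. This proves Eq.~\ref{close}. In the same way $\Gamma_b-\Gamma$ and $s_b-s$ are $O(\delta)$, and
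\[
\ip{\nabla F(b)}{V'}=\ip{\nabla F(X)}V+O(\delta).
\]
Also $q(V)\le Cq(X)+o(1)$, so $q(V')+|q(b,V')|\le C\delta$.

As $QV'=0$, Eq.~\ref{flow} gives
\[
\ip{\nabla\Phi(Y)}{V'}=\frac2n\sum_{i,j}\big[(A-Q)_{ij}-(A+kQ)_{ij}\tanh u_{ij}\big]V'_i\cdot w_j .
\]
By Eq.~\ref{mix}, the terms with $j\notin S$ sum to
\[
2\ip b{BV'}-2\kappa\ip{b\Gamma_b}{V'}+o(1)=\ip{\nabla F(b)}{V'}-2q(b,V')+o(1).
\]
The hubs with $|w_j|>1$ contribute at most $CLm_1$ in modulus. For the other hubs, Lemma~\ref{form}(b) bounds the part involving $A-Q$ by $q(V')+2m_1+o(1)$. Their remaining part is at most $CLm$ in modulus: use $2|\tanh u_{ij}||w_j|\le\tanh^2u_{ij}+|w_j|^2$ for the terms with $A$, and $|\tanh u_{ij}|\le|b_i||w_j|$ for those with $Q$. This proves Eq.~\ref{gradeq}.
\end{proof}

\subsection{The First Stage of Training}

Since $u(1-\tanh u)\le1$ for all $u$, Eq.~\ref{flow} gives
\begin{equation}\label{radial}
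\frac d{dt}|y_j|^2=4\sum_i\big[A_{ij}u_{ij}(1-\tanh u_{ij})-kQ_{ij}u_{ij}(1+\tanh u_{ij})\big]\le4\kappa\deg_j .
\end{equation}

\begin{lemma}\label{start}
There is a time $t_0$, independent of $D$ and $n$, at which $\mathcal D(Y)\le\eta$, $N\le\eta$ and $\Phi(Y)\ge F_0-\eta$.
\end{lemma}

\begin{proof}
\emph{A Gaussian trajectory.} The spectral distribution of $W$ tends to the semicircle law $\mu_{\rm sc}$ on $[-2,2]$ by the moment method: only closed walks traversing each edge of a tree exactly twice survive the two limits. The same holds for $\hat B$, which differs from $W$ by a matrix of rank $o(n)$ and a matrix of norm $o(1)$.

Put $\varphi(t)=\int e^{4tx}d\mu_{\rm sc}(x)$ and $\beta=\varphi'/(4\varphi)$. Let $\dot\gamma=4\gamma(\beta-\kappa\gamma)$ with $\gamma(0)=\gamma_0$. As $t\to\infty$ we have $\beta\to2$, and hence $\kappa\gamma\to2$. Choose $t_0$ with $|2-\beta(t_0)|+|2-\kappa\gamma(t_0)|\le\eta^3$. Define
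\[
\tilde Y(t)=\Big(\frac{\gamma(t)}{\gamma_0\varphi(t)}\Big)^{1/2}e^{2t\hat B}Y(0),\qquad\text{so that}\qquad\dot{\tilde Y}=2\hat B\tilde Y-2\kappa\gamma\tilde Y .
\]
In this proof $\E$ averages over $Y(0)$, estimates are uniform on $[0,t_0]$, and $C_0$ may also depend on $t_0$ and $\gamma_0$. The columns of $\tilde Y$ are independent centered Gaussian vectors with covariance at most $C_0I$. Concentration of Gaussian linear and quadratic forms gives
\begin{equation}\label{tilde}
\Gamma_{\tilde Y}=\gamma I+o(1),\qquad s_{\tilde Y}=o(1),\qquad\ip{\tilde Y}{\hat B\tilde Y}=d\beta\gamma+o(1).
\end{equation}
The covariance bound also shows that $\E\|Q\tilde Y\|^2$ and $\E\|(B-\hat B)\tilde Y\|^2$ are negligible.

Let $\Lambda_i=D^{-1}\sum_j(A+kQ)_{ij}\tilde y_j\tilde y_j^T$. Write $A+kQ=\sqrt D\hat B+\sqrt D(B-\hat B)+\kappa Q$. The first part contributes $o(1)$ in mean square because $\hat B$ is bounded, and the second is negligible. Thus $\frac1n\sum_i\E|\Lambda_i-\kappa\gamma I|^2=o(1)$. All averaged moments of $\Lambda_i$ and $\tilde y_i$ are bounded. So H\"older's inequality, with $|u-\tanh u|\le|u|^3$ and $|\ell(u)-u^2/2|\le u^4$, gives
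\begin{equation}\label{residual}
\E\|\nabla\Phi(\tilde Y)-\dot{\tilde Y}\|^2=o(1),\qquad\Phi(\tilde Y)=d(\beta\gamma-\kappa\gamma^2/2)+o(1).
\end{equation}

\emph{Stability.} Put $\Delta=Y-\tilde Y$. For a pair $(i,j)$ write $u=\tilde u+r+r'$, where
\[
\tilde u=\tilde y_i\cdot\tilde y_j/\sqrt D,\qquad r=(\tilde y_i\cdot\Delta_j+\Delta_i\cdot\tilde y_j)/\sqrt D,\qquad r'=\Delta_i\cdot\Delta_j/\sqrt D .
\]
Then
\[
\ip{\nabla\Phi(Y)-\nabla\Phi(\tilde Y)}\Delta\le2\ip\Delta{B\Delta}-\frac1n\sum_{i,j}(A+kQ)_{ij}\big[(r+2r')\tanh u-r\tanh\tilde u\big].
\]
The bracket equals $\omega(r+r')(r+2r')+2r'\tanh\tilde u$ for some $\omega\in[0,1]$, so it is at least $-r^2/8-2|r'\tilde u|$. The right side is therefore at most
\[
2\ip\Delta{B\Delta}+\frac Cn\sum_i|\Delta_i|^2\tr\Lambda_i .
\]
For $i\notin\mathcal B$, the weights of the $|\tilde y_j|^2$ in $\tr\Lambda_i$ are $O(1/D)$ and have sum $O(1)$. The covariance bound gives $\Pr(\tr\Lambda_i>C_0)\le e^{-D}$ for a suitable $C_0$. By Eq.~\ref{radial}, $|\Delta_i|^2\le C_0(\deg_i+|y_i(0)|^2+|\tilde y_i|^2)$. So the terms with $i\in\mathcal B$ or $\tr\Lambda_i>C_0$ have negligible expectation, as does $|\ip\Delta{(B-\hat B)\Delta}|$. Together with Eq.~\ref{residual},
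\[
\frac d{dt}\E\|\Delta\|^2\le C_0\E\|\Delta\|^2+o(1),
\]
and Gronwall's inequality gives $\E\|\Delta\|^2=o(1)$ on $[0,t_0]$.

\emph{Conclusion.} We have
\[
\Phi(Y(t_0))-\Phi(Y(0))=\int_0^{t_0}\|\dot Y\|^2\ge\int_0^{t_0}\|\dot{\tilde Y}\|^2+2\int_0^{t_0}\ip{\dot\Delta}{\dot{\tilde Y}}.
\]
The last integral is $o(1)$, by integration by parts. Eq.~\ref{residual} gives $\Phi(Y(t_0))\ge\Phi(\tilde Y(t_0))-o(1)\ge F_0-\eta$.

At time $t_0$, the bounded fourth moments of $\tilde Y$ and Eq.~\ref{radial} give $\|b-\tilde Y\|=o(1)$ and $m_1=o(1)$. By Eq.~\ref{tilde}, $q(b)\le C\eta^3$. Eqs.~\ref{defect} and~\ref{tail} then give $\mathcal D(Y)\le C\eta^3$ and $N\le C\eta^{3/2}$.
\end{proof}

\subsection{Equivalence of LINE(1st) and Delocalized Matrix Factorization}

We now prove Theorem~\ref{main}. Take $\epsilon_1<(F_1-F_0)/2$. At time $t_0$ the embedding is regular and $\delta\le4\eta$. Let $t_1\le\infty$ be the supremum of the times $t$ such that, throughout $[t_0,t]$,
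\begin{equation}\label{boot}
Y\text{ is regular},\qquad\delta\le L^{-3},\qquad F(X)\le F_1-\epsilon_1 .
\end{equation}
In Steps 1--3, constants may depend on $\epsilon_0$ and $\epsilon_1$, but not on $L$.

\emph{Step 1: $\delta$ stays small.} Under Eq.~\ref{boot},
\begin{equation}\label{loj}
\|\nabla F(X)\|\ge cN,\qquad N^2\ge c\,(F(X)-F_0).
\end{equation}
The second inequality follows from Eq.~\ref{F}. For the first, note that
\[
\tfrac14\|\nabla F(X)\|^2=|(\lambda I-\kappa\Gamma)s|^2+\big|(\Gamma-ss^T)^{1/2}(2I-\kappa\Gamma)\big|^2 .
\]
Since $\lambda>2$, this is at least $cN^2$ for small $N$. For invertible $\Gamma$ it vanishes only when $N=0$ or Eq.~\ref{opt} holds, and Eq.~\ref{boot} excludes the latter. Compactness of the set of admissible $(\Gamma,s)$ proves Eq.~\ref{loj}.

Apply Lemma~\ref{grad}, rescaled, to $V=\nabla F(X)$, whose coefficients are $O(N)$. Write $\dot Y=V'+R$. Eqs.~\ref{close} and~\ref{gradeq} give $|\ip R{V'}|\le CL\delta N$. Therefore
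\begin{equation}\label{deltadot}
\begin{aligned}
\dot\delta&=\ip{V^\chi}{\dot Y}-\|\dot Y\|^2\\
&=\ip{V^\chi-V'}{V'}-\ip R{V'}+\ip{V^\chi-V'}R-\|R\|^2\le CL\delta N,
\end{aligned}
\end{equation}
because the last two terms sum to at most $\|V^\chi-V'\|^2/4$.

We use the energy $\Psi=\Phi(Y)-F_0+2\eta$ as a clock. It is nondecreasing and lies in $[\eta,C]$. Whenever $\delta\ge8\eta$, we have $F(X)-F_0\ge\Psi+\delta/2$. Then Eq.~\ref{loj} gives $N\ge c\sqrt\Psi$ and $N\ge c\sqrt\delta\ge cL^{3/2}\delta$. For large $L$, Eq.~\ref{gradeq} implies $\ip{\dot Y}{V'}\ge cN^2$, and so $\dot\Psi=\|\dot Y\|^2\ge cN^2\ge cN\sqrt\Psi$. Combining this with Eq.~\ref{deltadot},
\[
\frac d{dt}\log\delta\le CL\,\frac d{dt}\sqrt\Psi\qquad\text{whenever }\delta\ge8\eta .
\]
Hence $\delta\le8\eta e^{CL}\le L^{-3}/2$ up to time $t_1$, however long this takes. By Lemma~\ref{energy}, also $\mathcal D(Y)\le\epsilon_0/2$ and $F(X)\ge F_0-2\eta>0$.

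\emph{Step 2: no direction collapses.} Let $\mu$ be the least eigenvalue of $\Gamma$. At almost every time, $\dot\mu=2\ip{\dot X}{Xee^T}$ for a corresponding unit eigenvector $e$. Lemma~\ref{grad} with $V=Xee^T$ gives
\[
\dot\mu\ge4\mu(2-\kappa\mu)-CL\delta-C\sqrt\delta\,\|\dot Y\| .
\]
When $\kappa\mu\le2-\epsilon_0/2$, the first term is at least a positive constant, so $\dot\mu\ge-C\delta\|\dot Y\|^2$. As $\int_{t_0}^{t_1}\|\dot Y\|^2\le C$, we get $\kappa\mu\ge2-\epsilon_0/2-CL^{-3}$. Thus the first two conditions of Eq.~\ref{boot} hold strictly up to time $t_1$. Either $t_1=\infty$, or $F(X)=F_1-\epsilon_1$ at time $t_1$.

\emph{Step 3: the flow finds the communities.} Consider any regular critical point. The sum in Eq.~\ref{radial} vanishes. Use $u\tanh u\ge\ell(u)$ for $i\notin S$ and $u(1+\tanh u)\ge-1$ for $i\in S$. For each non-isolated $j$ this gives $P(w_j)/2\le\kappa+k|\bar b||w_j|$. For small $\epsilon_0$, Eq.~\ref{penalty} implies
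\begin{equation}\label{bounded}
|w_j|\le C\ \text{ for non-isolated }j,\qquad\frac1n\sum_{j\in S}\deg_j|w_j|^2\le C\delta,
\end{equation}
with $C$ depending only on $\theta,k,d$.

Suppose that $t_1=\infty$. Then $Y_\infty$ satisfies Eq.~\ref{boot}, and Eqs.~\ref{gradeq} and~\ref{loj} give $N\le CL\delta$ there. Take $V'$ from Lemma~\ref{grad} for $V=\xi e^T$, with any unit $e\in\mathbb R^d$. Since $\ell''\le1$, the second derivative of $\Phi$ in the direction $V'$ is at least
\[
2\ip{V'}{BV'}-\frac1n\sum_{i,j}(A+kQ)_{ij}\Big[(V'_i\cdot w_j+w_i\cdot V'_j)^2+\frac{2V'_i\cdot V'_j}{\sqrt D}\tanh u_{ij}\Big].
\]
The first term is $2\lambda+O(\sqrt\delta)$. In the subtracted term, pairs containing a hub contribute at most $CL^2\delta$, by Eq.~\ref{bounded}. By Eq.~\ref{mix} the other pairs contribute
\[
2\kappa\ip{V'}{V'\Gamma_b}+O(|b^TV'/n|^2)+o(1)=4+O(N+\sqrt\delta).
\]
The second derivative is thus at least $2(\lambda-2)-C/L>0$.

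So the derivative of the time-one map of the flow has an eigenvalue larger than $1$ at $Y_\infty$. For a $C^1$ map with everywhere invertible derivative, the initial points converging to such fixed points form a null set~\cite{lee}. As $Y(0)$ has a density given the network, this case has probability zero. Hence $t_1<\infty$.

\emph{Step 4: the limit.} For large $L$, monotonicity of $\Phi$ gives $\Phi(Y)\ge F_1-2\epsilon_1$ from time $t_1$ on. As long as $Y$ is regular, Lemma~\ref{energy} and $F\le F_1$ give
\[
F(X)\ge F_1-3\epsilon_1,\qquad\delta\le3\epsilon_1,\qquad\mathcal D(Y)\le C\epsilon_1,
\]
where $C$ does not depend on $\epsilon_1$. By compactness, the first bound places $(\Gamma,s)$ arbitrarily close to a solution of Eq.~\ref{opt} when $\epsilon_1$ is small. All conditions for regularity then hold strictly. So $Y$ stays regular forever, and the three bounds hold at $Y_\infty$.

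The isolated vertices lie in $\mathcal B$ and keep their Gaussian initial rows, whose total contribution to $\|Y_\infty\|^2$ is $o(1)$. Eq.~\ref{bounded} and Lemma~\ref{energy} therefore give
\[
\|Y_\infty-b\|^2+\|b-X\|^2+q(b)\le C\epsilon_1 .
\]
Thus $(\Gamma_{Y_\infty},s_{Y_\infty})$ is arbitrarily close to a solution of Eq.~\ref{opt}. At such a solution the top eigenvalue $\lambda/\kappa$ of $\Gamma_U$ is simple, and the leading left singular vector $Ue/\|Ue\|$ has inner product $1$ with $\xi$. So $\|\hat z-\xi\|$ is arbitrarily small. Lemma~\ref{gauss}(c) gives part (a), since $\Pr(\alpha+\mathsf g/\theta>0)=\Pr(\mathsf g\le\sqrt{\theta^2-1})$.

For part (b), every $U\in\mathcal U$ satisfies
\[
\big|B-\tfrac\kappa nUU^T\big|^2=|B|^2-2\kappa\big(F(U)-q(U)\big).
\]
By Eq.~\ref{op}, $F(U)-q(U)<0$ when $\|U\|$ exceeds a constant. Otherwise $U$ is flat, and $F(U)-q(U)\le F_1+o(1)$ by Lemma~\ref{form}(a). On the other hand, $b\in\mathcal U$ and $F(b)-q(b)\ge F_1-C\sqrt{\epsilon_1}$. Taking $U=b$ and $\epsilon_1$ small proves part (b). \qed

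In the original coordinates, then, the matrix that LINE(1st) factors on these networks is
\[
\frac{2n}{(k+1)D}\,(A-Q),
\]
in the least-squares sense and over delocalized embeddings.

\end{document}
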